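\documentclass[final]{siamltex}

\usepackage{amsfonts}
\usepackage{amsmath}

\newcommand{\tr}{^{\sf T}}
\newcommand{\C}[1]{{\cal {#1}}}

\title{A Sharp Total Variation Threshold for Starting the Switch Point Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Switch Point Algorithm must be given the sequence of bang and singular arcs and a guess for the switch points. These can be read from an Euler discretization with mesh size $h$, penalized by $\rho$ times the total variation of the control, but $\rho$ has been chosen by trial. We determine how large $\rho$ must be for smooth, single-input, control-affine boundary-value problems. The results hold in a mesh-independent neighborhood of an extremal with finitely many nondegenerate bang and first-order singular arcs, an invertible linearized boundary-value problem, and a coercive second variation. There is an explicit constant $\kappa^*\ge 0$ such that, as $h$ and $\rho$ tend to zero, the discrete minimizers converge in $L^2$ with bounded variation if $\rho\ge Kh^{3/2}$ with $K>\kappa^*$, and oscillate between the control bounds if $\rho/h^{3/2}$ has a limit below $\kappa^*$. All stationary points in the neighborhood converge if $K>2\kappa^*$, and an example shows that the factor 2 cannot be reduced. For $K$ large enough, they have exactly the bang arcs of the extremal, with switch point errors $\C{O}(\rho^{1/3})$. If the singular controls are state feedbacks and the closed-loop linearization is also invertible, Newton's method for the switch points converges quadratically from this guess.
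\end{abstract}

\begin{keywords}
Switch Point Algorithm, Singular Control, Total Variation Regularization, Euler Discretization, Boundary-value Problems
\end{keywords}

\begin{AMS}
49M25, 49K15, 49M37, 65K05
\end{AMS}

\section{Introduction}
The Switch Point Algorithm of Aghaee and Hager \cite{AH} solves a bang-bang or singular control problem by optimizing over the times where the control changes form. Hager \cite{Hager} extended it to problems with conditions at both ends of the time interval. The present paper concerns the computation that starts the algorithm. We consider problems with a scalar control,
\begin{equation}\label{CP}
\begin{array}{ll}
\min C(x(T)) \quad \mbox{subject to} &
\dot x=f(x,u):=f_0(x)+u\,g(x),\quad |u|\le 1,\\[.05in]
& x_I(0)=b_I,\quad x_E(T)=b_E,
\end{array}
\end{equation}
where $x(t)\in\mathbb{R}^n$ and, as in \cite{Hager}, the index sets satisfy $|I|+|E|=n$. The set $E$ may be empty. Running costs and explicit time dependence are included by adding states.

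The algorithm needs the correct sequence of arcs and a good guess for the switch points. Both \cite[Sect.~5]{AH} and \cite[Sect.~7]{Hager} recommend obtaining a guess from the problem
\begin{equation}\label{DP}
\begin{array}{ll}
\min C(x_N)+\rho\displaystyle\sum_{k=1}^{N-1}|u_k-u_{k-1}| \quad \mbox{subject to} &
x_{k+1}=x_k+hf(x_k,u_k),\quad |u_k|\le1,\\
& (x_0)_I=b_I,\quad (x_N)_E=b_E,
\end{array}
\end{equation}
where $h=T/N$. Without the penalty, the discrete control often oscillates wildly on the singular arcs. With too large a penalty, the arcs are distorted. We ask which values of $\rho$ remove the oscillation, and whether the arcs that remain are the right ones.

The answer is expressed through the costate. Let $J$ and $F$ be the complements of $I$ and $E$, and let the row vector $p^*$ solve
\begin{equation}\label{costate}
\dot p=-p\nabla_xf(x,u),\quad p_J(0)=0,\quad p_F(T)=\nabla_FC(x(T))
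\end{equation}
along an extremal $(x^*,u^*)$. With $[a,b]=(\nabla b)a-(\nabla a)b$, define along the extremal
\[
\phi=p^*g,\qquad R=p^*[g,[g,f_0]],\qquad \sigma=p^*(\nabla g)g,\qquad D=1-(u^*)^2 .
\]
Thus $\phi$ is the switching function and $R$ is the coefficient in the Kelley condition. On the union $S$ of the closed singular arcs, put
\begin{equation}\label{kappa}
\kappa(t)=\frac13\sqrt{\frac{\sigma_+(t)^3D(t)}{R(t)}},\qquad
\kappa^*=\max_{t\in S}\kappa(t).
\end{equation}

We make three assumptions, stated in Section~\ref{stability}. The data are smooth and the linearized boundary-value problem is invertible. The extremal has finitely many nondegenerate arcs, with $R>0$ and $|u^*|<1$ on $S$. Finally, the second variation is coercive in the variables of Goh. In a neighborhood of the extremal that does not depend on $h$ or $\rho$, we prove the following as $h$ and $\rho$ tend to zero.
\begin{enumerate}
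\item If $\rho\ge Kh^{3/2}$ with $K>\kappa^*$, the minimizers of (\ref{DP}) converge in $L^2$ and their total variation stays bounded. If $K>2\kappa^*$, this holds for all stationary points (Theorem~\ref{above}). An example shows that the factor 2 is best possible.
\item If $\rho/h^{3/2}\to\lambda<\kappa^*$, the minimizers oscillate between the control bounds on the set where $\kappa(t)>\lambda$, and no subsequence converges in $L^1$ (Theorem~\ref{below}).
\item If $\rho\ge Kh^{3/2}$ with $K$ large enough, every stationary point has exactly the bang arcs of $u^*$, with endpoints accurate to $\C{O}(\rho^{1/3})$ (Theorem~\ref{identify}). In the state feedback setting of \cite{Hager}, Newton's method for the switch points converges quadratically from this guess (Corollary~\ref{newton}).
\end{enumerate}
The neighborhood restricts the integral of $u-u^*$ and the initial state, so it contains rapidly oscillating controls. The exponent $3/2$ comes from a balance of three effects. An oscillation of period $\ell$ raises the true cost by order $\ell^2$ and the penalty by order $\rho/\ell$, for a total of order at least $\rho^{2/3}$. Where $\sigma>0$, the truncation error of Euler's method rewards the oscillation by order $h$.

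The parameter $\rho$ is selected by experiment in \cite{AH,Atkins}. Crow and Rao \cite{CR} recently proposed a collocation method that avoids this selection, but it requires the arc structure in advance. Total variation penalties were studied in continuous time by Caponigro, Ghezzi, Piccoli, and Tr\'elat \cite{CGPT}, who prove convergence of the optimal values for chattering problems. Error estimates for Euler's method without a penalty, under growth conditions suited to bang-bang controls, appear in \cite{AFS}. The closest result for singular arcs is due to Felgenhauer \cite{Felgenhauer}. She discretizes the optimality system and obtains the bang-singular-bang structure and first-order convergence in the semilinear case, where $g$ does not depend on the state and hence $\sigma=0$. We know of no earlier analysis of (\ref{DP}) in which $h$ and $\rho$ both tend to zero.

Our proofs use Goh's transformation \cite{Goh}, in the bang-singular setting of \cite{ABDL}, and the modified equation of Euler's method \cite[Chap.~IX]{HLW}. Sawtooth patterns and the exponent $2/3$ are familiar from the work of M\"uller \cite{Muller} and Alberti and M\"uller \cite{AM} on microstructure. For the role of interpolation inequalities in that subject, see \cite{CO}.

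Section~\ref{interp} proves the inequality that produces the constant in (\ref{kappa}). Section~\ref{stability} states the assumptions and expands the cost, and Section~\ref{lower} derives a lower bound for the penalized cost. Sections~\ref{euler} and~\ref{stationary} treat the discrete objective and its stationary points. The thresholds are established in Section~\ref{threshold}, and the arcs are identified in Section~\ref{arcs}. Section~\ref{algorithms} returns to the Switch Point Algorithm.

{\bf Notation and Terminology.}
A {\it control} is a measurable function $u:[0,T]\to[-1,1]$. A {\it mesh control} is constant on each cell $(kh,(k+1)h)$. The total variation of $u$ is $V(u)$, and $V(u;A)$ is the part carried by a set $A$. To each control we attach
\[
v=u-u^*,\qquad y(t)=\int_0^tv,\qquad Y=(y,y(T)),\qquad \beta=\int_0^T\phi v,
\]
and $\C{N}_r$ is the set of controls with $\|y\|_\infty\le r$. For any pair $Y=(y,\zeta)$ we write $\|Y\|^2=\|y\|_2^2+\zeta^2$, and $\|Y\|_q=\|y\|_q+|\zeta|$ for $q=1,\infty$. The positive and negative parts of $\chi$ are $\chi_+$ and $\chi_-$. Integrals without a domain are over $[0,T]$. The positive constants $c$ and $M$, and those implied by $\C{O}(\cdot)$, may change from line to line but do not depend on $u$, $h$, or $\rho$.

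\section{An Interpolation Inequality}
\label{interp}
A bounded function with a small primitive can have a large $L^2$ norm only if its total variation is large. We need this fact with the best constant.

\begin{lemma}\label{calibration}
Let $w$ be Lipschitz on $A=(t_0,t_1)$. Suppose that $v=\dot w$ has bounded variation and $-a\le v\le b$, where $0<a,b\le2$. Then for every $\ell>0$,
\begin{equation}\label{cal}
\int_Av^2\le\frac{ab}{\ell^2}\int_Aw^2+\frac{2\ell}{3}\bigl(V(v;A)+4\bigr)
+\frac{|w(t_0)|^3+|w(t_1)|^3}{\ell^2}.
\end{equation}
\end{lemma}
\begin{proof}
Since $(v+a)(b-v)\ge0$, we have $v^2\le ab+(b-a)v$. Multiply by $w^2$ and integrate to obtain
\[
\int_Av^2w^2\le ab\int_Aw^2+\frac{b-a}{3}\bigl(w(t_1)^3-w(t_0)^3\bigr).
\]
Let $\psi$ be the odd function with $\psi'(z)=(1-z^2/\ell^2)_+$. Then $|\psi|\le2\ell/3$, and integration by parts gives
\[
\int_Av^2\psi'(w)=\bigl[v\psi(w)\bigr]_{t_0}^{t_1}-\int_A\psi(w)\,dv
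\le\frac{2\ell}{3}\bigl(4+V(v;A)\bigr).
\]
The result follows from $1\le w^2/\ell^2+\psi'(w)$.
\end{proof}

Apart from the end terms, each step is an equality when $w$ is a sawtooth that runs between $-\ell$ and $\ell$ with slopes $b$ and $-a$.

\section{Stability with Respect to the Control}
\label{stability}
The three assumptions of this section are in force for the rest of the paper.

{\it Smoothness and Invertibility.}
The functions $f_0$, $g$, and $C$ are infinitely differentiable, and $(x^*,u^*)$ is feasible in (\ref{CP}). If $\dot\Phi=\nabla_xf(x^*,u^*)\Phi$ and $\Phi(0)$ is the identity, then the submatrix $\Phi_{EJ}(T)$ is invertible.

Since $p\Phi$ is constant, the condition $p_J(0)=0$ in (\ref{costate}) reads
\begin{equation}\label{pE}
p_E(T)\Phi_{EJ}(T)+p_F(T)\Phi_{FJ}(T)=0.
\end{equation}
Hence $p^*$ exists and is unique.

{\it Arc Structure.}
There are points $0=s_0<s_1<\dots<s_m=T$ such that each arc $(s_i,s_{i+1})$ is bang or singular, and at least one is singular. On a bang arc, $\phi\ne0$ and $u^*=-\mbox{sign}\,\phi$; also $\phi\neq0$ at $0$ or $T$ if that point is an end of the arc. On the closure of a singular arc, $\phi=0$, $R>0$, and $|u^*|$ is bounded away from 1. Each switch point $s_i$, $0<i<m$, is either a {\it junction} between a bang arc and a singular arc, or a {\it bang-bang switch} between two bang arcs with $\dot\phi(s_i)\ne0$.

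Put $g_1=[g,f_0]$. Along any solution of the state and costate equations,
\begin{equation}\label{phidot}
\frac{d}{dt}(pg)=-pg_1,\qquad
\frac{d^2}{dt^2}(pg)=-p[f_0,g_1]-u\,p[g,g_1].
\end{equation}
Thus $u^*=-p^*[f_0,g_1]/R$ is smooth on each closed singular arc, and $V(u^*)<\infty$. At a junction, $\phi=\dot\phi=0$, while the limit of $|\ddot\phi|$ from the bang side is $R$ times the size of the jump in $u^*$. If $d(t)$ is the distance from $t$ to the set of switch points, it follows that
\begin{equation}\label{phigrowth}
|\phi(t)|\ge c\,d(t)^2\quad\mbox{on the bang arcs.}
\end{equation}
On any set at a positive distance from $S$, this improves to $|\phi|\ge c\,d$. Note also that $\phi v\ge0$ for every control, so $\beta=\int|\phi||v|$.

For $Y=(y,\zeta)\in L^2\times\mathbb{R}$, let $\xi$ solve
\[
\dot\xi=(\nabla_xf)\xi+g_1y,\qquad\xi_I(0)=0,\qquad z_E=0,
\quad\mbox{where } z=\xi(T)+\zeta g(x^*(T)).
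\]
All coefficients are evaluated along the extremal. With $H=pf$, the second variation $\Omega$ is given by
\begin{eqnarray}
2\Omega(Y)&=&z\tr(\nabla^2C)z+2\zeta\,\bigl(p^*(\nabla g)\xi\bigr)(T)+\sigma(T)\zeta^2
\nonumber\\
&&{}+\int\Bigl(\xi\tr(\nabla_{xx}H)\xi+2y\,p^*(\nabla g_1)\xi+Ry^2\Bigr).
\label{Omega}
\end{eqnarray}
Let $\C{Y}$ be the space of pairs $(y,\zeta)$ for which $y$ is constant on each bang arc, with $y=0$ on the first arc if it is bang and $y=\zeta$ on the last arc if it is bang. If $[y]_i$ denotes the jump at $s_i$, define on $\C{Y}$
\[
\Lambda(Y)=\frac14\sum_{s_i\ {\rm bang\mbox{-}bang}}|\dot\phi(s_i)|\,[y]_i^2,
\qquad Q=\Omega+\Lambda .
\]

{\it Coercivity.}
$Q(Y)\ge c\|Y\|^2$ for all $Y\in\C{Y}$.

This is a second-order condition of the type in \cite{ABDL}, with the usual term $\Lambda$ for moving a bang-bang switch \cite{MO}. We will use the splitting
\begin{equation}\label{split}
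\Omega(Y)=\frac12\int Ry^2+\C{K}(Y,Y),\qquad
|\C{K}(Y_1,Y_2)|\le M\|Y_1\|_1\|Y_2\|_1,
\end{equation}
where $\C{K}$ is symmetric and bilinear. The bound holds because $\|\xi\|_\infty\le M\|Y\|_1$. The form $\C{K}$ is compact on $L^2\times\mathbb{R}$, since each of its terms contains $\xi$ or $\zeta$ and the map $Y\mapsto\xi$ is compact into the continuous functions.

The first lemma shows that the state, costate, and cost respond to $y$ rather than to $v$.

\begin{lemma}\label{goh}
For $r$ small and $u\in\C{N}_r$, the boundary-value problem in $(\ref{CP})$ has a unique solution $x_u$ with $x_u(0)$ in a fixed ball about $x^*(0)$, and $(\ref{costate})$ has a unique solution $p_u$. Let $\C{C}(u)=C(x_u(T))$ and $u_\tau=u^*+\tau v$, $0\le\tau\le1$. Then
\begin{eqnarray}
&&\|\partial_\tau x_{u_\tau}\|_\infty+\|\partial_\tau p_{u_\tau}\|_\infty=\C{O}(\|y\|_\infty),
\label{xp}\\
&&\partial_\tau\C{C}(u_\tau)=\beta+2\tau\Omega(Y)+\C{O}(\|y\|_\infty\|Y\|^2).
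\label{dC}
\end{eqnarray}
\end{lemma}
\begin{proof}
Let $\Gamma_y$ be the flow of $g$ for time $y$, and substitute $x(t)=\Gamma_{y(t)}(\eta(t))$. Since $g$ is invariant under its own flow, the boundary-value problem becomes
\begin{equation}\label{eta}
\dot\eta=\nabla\Gamma_y(\eta)^{-1}f_0(\Gamma_y(\eta))+u^*g(\eta),\quad
\eta_I(0)=b_I,\quad\Gamma_\zeta(\eta(T))_E=b_E,
\end{equation}
with $\zeta=y(T)$. This problem makes sense for every small $Y\in L^\infty\times\mathbb{R}$. At $Y=0$ it has the solution $x^*$ and an invertible linearization. By the implicit function theorem, $\eta$ is a smooth function of $Y$ in a ball about 0, and it is the only solution with $\eta(0)$ near $x^*(0)$. The fundamental matrix along $x_u$ is $\nabla\Gamma_y(\eta)$ times the fundamental matrix of (\ref{eta}). By (\ref{pE}), both $x_u$ and $p_u$ are therefore smooth functions of $Y$ with values in $L^\infty$. This gives (\ref{xp}).

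Let $\eta_j$ be the $j$-th derivative of $\eta$ in the direction $Y$ at a point of a small ball about 0. It solves the linearized boundary-value problem. The data of that problem are polynomials in $y,\zeta,\eta_1,\dots,\eta_{j-1}$ with bounded coefficients, homogeneous of degree $j$ when $\eta_l$ is given degree $l$. The solution operator is bounded from $L^1$ data to $L^\infty$. Hence, in turn,
\[
\|\eta_1\|_\infty=\C{O}(\|Y\|_1),\quad
\|\eta_2\|_\infty=\C{O}(\|Y\|^2),\quad
\|\eta_3\|_\infty=\C{O}(\|Y\|_\infty\|Y\|^2).
\]
The third derivative of the cost $C(\Gamma_\zeta(\eta(T)))$ obeys the last bound as well.

At $y=0$, the first and second $y$-derivatives of the dynamics in (\ref{eta}) are $g_1$ and $[g,g_1]$. The derivatives of the cost at $Y=0$ can be computed from the Lagrangian with multiplier $p^*$. The first is $\int p^*g_1y+\phi(T)\zeta$, which equals $\beta$ by (\ref{phidot}) and integration by parts. The second is (\ref{Omega}). Taylor's theorem gives (\ref{dC}).
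\end{proof}

The pair $Y$ attached to a control need not lie in $\C{Y}$. Choose a reference point in each bang arc: $0$ for the first arc, $T$ for the last arc, and otherwise the midpoint. Let $\hat y$ equal $y$ on $S$, and on each bang arc let it equal the value of $y$ at the reference point. Then $\hat Y=(\hat y,y(T))\in\C{Y}$. We measure the distance from $u$ to $u^*$ by
\[
\mu=\beta+\|\hat Y\|^2 .
\]

\begin{lemma}\label{project}
For $r$ small and $u\in\C{N}_r$, we have $\mu=\C{O}(\|y\|_\infty)$ and
\begin{eqnarray}
&&\|Y\|^2\le M\mu,\qquad
\|y\|_\infty+\int_{[0,T]\setminus S}|v|\le M\mu^{1/3},\label{norms}\\
&&\Omega(Y)\ge\Omega(\hat Y)-M\mu^{7/6},\qquad
\beta\ge\Lambda(\hat Y)-M\mu^{7/6}.\label{forms}
\end{eqnarray}
\end{lemma}
\begin{proof}
The first assertion follows from $\beta=\phi(T)y(T)-\int\dot\phi y$. By (\ref{phigrowth}), the integral of $|v|$ over the bang arcs is at most $M(\delta+\beta/\delta^2)$ for each $\delta>0$, and hence at most $M\beta^{1/3}$. Between a point $t$ of a bang arc and the reference point, $d\ge d(t)$. Therefore
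\[
|y-\hat y|\le M\min\{\beta^{1/3},\beta/d^2\},\quad
\|y-\hat y\|_1\le M\beta^{2/3},\quad\|y-\hat y\|_2^2\le M\beta .
\]
Since $y(0)=0$ and $|\dot y|\le2$, we also have $\|y\|_\infty^3\le6\|y\|_2^2$. This proves (\ref{norms}).

By (\ref{split}),
\[
\Omega(Y)-\Omega(\hat Y)=\frac12\int R(y-\hat y)^2+\int R\hat y(y-\hat y)
+\C{K}(Y-\hat Y,Y+\hat Y).
\]
On the bang arcs $|\hat y|\le M\mu^{1/2}$, so the last two terms are $\C{O}(\mu^{1/2}\beta^{2/3})$. The set where $R\le0$ lies at a positive distance from $S$. On it, $|y-\hat y|\le M\min\{\beta^{1/3},\beta/d\}$, so the first term is at least $-M\beta^{4/3}$. This gives the first bound in (\ref{forms}).

For the second, let $\delta=\beta^{1/4}$ and let $s_i$ be a bang-bang switch. Let $m_1$ and $m_2$ be the integrals of $|v|$ over $(s_i-\delta,s_i)$ and $(s_i,s_i+\delta)$. Since $|v|\le2$,
\[
\int_{s_i-\delta}^{s_i+\delta}\phi v\ge(1-M\delta)\,|\dot\phi(s_i)|\,\frac{m_1^2+m_2^2}{4}.
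\]
In particular, $m_1+m_2=\C{O}(\beta^{1/2})$. The signs of $v$ on the two sides are opposite, so $|[\hat y]_i|=|m_1-m_2|+\C{O}(\beta^{3/4})$. Square and sum over $i$ to obtain $\Lambda(\hat Y)\le\beta+M\beta^{5/4}$.
\end{proof}

\section{A Lower Bound for the Penalized Cost}
\label{lower}
Minimizers and stationary points will be treated together through the quantities
\[
\Delta_j=\beta+(j-1)\Lambda(\hat Y)+j\Omega(Y),\qquad j=1,2 .
\]
On $S$, define $\omega=(9R/D)^{1/3}$, so that $\sigma_+=\kappa^{2/3}\omega$.

\begin{proposition}\label{key}
For each $\theta\in(0,1)$ there are $c,M,r_\theta>0$ such that for $j=1,2$, all $\rho\ge0$, and all $u\in\C{N}_{r_\theta}$ of bounded variation,
\begin{equation}\label{keybound}
\Delta_j+\rho V(u)\ge c\bigl(\mu+\rho V(u)\bigr)
+\frac{\theta}{2}(j\rho^2)^{1/3}\int_S\omega v^2-M\rho .
\end{equation}
\end{proposition}
\begin{proof}
By (\ref{forms}),
\begin{equation}\label{two}
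\Delta_j\ge jQ(\hat Y)-M\mu^{7/6}\quad\mbox{and}\quad
\Delta_j\ge\beta-M\|\hat Y\|^2-M\mu^{7/6}.
\end{equation}
Add a small multiple of the second inequality to the first and use Coercivity. Since $\mu=\C{O}(r)$ on $\C{N}_r$, there is $c_0>0$ such that for $r$ small,
\begin{equation}\label{growth}
\Delta_j\ge c_0\mu .
\end{equation}
This settles the case $\rho=0$. If $\mu=0$, then $u=u^*$ and the claim is clear. Assume from now on that $\rho$ and $\mu$ are positive.

Let $\theta_1=\sqrt\theta$ and $\epsilon=(1-\theta_1)c_0/10$. Partition $S$ into finitely many intervals $A$. Let $P$ be the orthogonal projection in $\C{Y}$ that replaces $y$ by its mean on each $A$, and let $w$ be $y$ minus this mean. On $\C{Y}$ we have $Q(Y)=\frac12\int_SRy^2+\langle\C{A}Y,Y\rangle$ with $\C{A}$ compact and self-adjoint, because the bang arcs contribute only finitely many variables. Thus
\[
Q(\hat Y)=Q(P\hat Y)+\frac12\int_SRw^2+\int_SRw(y-w)
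+\langle(\C{A}-P\C{A}P)\hat Y,\hat Y\rangle .
\]
The first term is nonnegative. Since $w$ has mean zero on each $A$, the third term is bounded by $\mu$ times the largest oscillation of $R$ on an interval $A$. As the partition is refined, $P$ tends strongly to the identity, so $\|\C{A}-P\C{A}P\|\to0$. We can therefore fix a partition, independent of $u$ and $\rho$, for which
\begin{equation}\label{highfreq}
Q(\hat Y)\ge\frac12\int_SRw^2-\epsilon\mu .
\end{equation}

On each $A$, put $a=1+\max_Au^*$, $b=1-\min_Au^*$, $R_A=\min_AR$, and $\omega_A=(9R_A/(ab))^{1/3}$. We take the partition fine enough that also $\omega_A\ge\theta_1\omega$ on $A$. Let $q=(j\rho^2)^{1/3}\omega_A$ and $\ell=3\rho/q$, so that $qab/\ell^2=jR_A$. For $(t_0,t_1)\subset A$, multiply (\ref{cal}) by $q/2$ to obtain
\begin{equation}\label{local}
\frac q2\int_{t_0}^{t_1}v^2\le\frac j2\int_ARw^2+\rho\bigl(V(v;(t_0,t_1))+4\bigr)
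+M\bigl(|w(t_0)|^3+|w(t_1)|^3\bigr).
\end{equation}
Since $\int_Aw^2\le\mu$, for any $L>0$ we can choose $t_0$ and $t_1$ within $L\mu^{1/3}$ of the ends of $A$ so that $|w|^3\le L^{-3/2}\mu$ at both points. Fix $L$ so large that the last terms in (\ref{local}), summed over $A$, are at most $\epsilon\mu$. Then take $r_\theta$ so small that $2L\mu^{1/3}$ is less than the length of every $A$. By Young's inequality, the omitted end pieces contribute at most $M\rho^{2/3}\mu^{1/3}\le\epsilon\mu+M\rho$ to the sum of the integrals $\frac q2\int_Av^2$.

Sum (\ref{local}) over $A$, and use $V(v)\le V(u)+V(u^*)$, (\ref{highfreq}), and (\ref{two}). After a further reduction of $r_\theta$,
\[
\Delta_j+\rho V(u)\ge\frac{\theta_1}{2}(j\rho^2)^{1/3}\int_S\omega v^2-5\epsilon\mu-M\rho .
\]
Multiply this by $\theta_1$, and add $1-\theta_1$ times the inequality $\Delta_j+\rho V(u)\ge c_0\mu+\rho V(u)$. The result is (\ref{keybound}).
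\end{proof}

\section{Expansion of the Discrete Objective}
\label{euler}
A mesh control is constant during each Euler step. Hence the truncation error can be expanded with bounds that do not involve $V(u)$. Define
\[
\phi_u=p_ug(x_u),\qquad
\C{E}(u)=-\frac12\int p_u\nabla_xf(x_u,u)f(x_u,u).
\]
The usual adjoint calculation gives $\C{C}'(u)w=\int\phi_uw$.

\begin{lemma}\label{modified}
For $r$ and $h$ small and each mesh control $u\in\C{N}_r$, the equations in $(\ref{DP})$ have a unique solution with $x_0$ in a fixed ball about $x^*(0)$, and $x_k=x_u(kh)+\C{O}(h)$. The objective $\C{C}_h(u)=C(x_N)$ satisfies
\begin{eqnarray*}
\C{C}_h(u)&=&\C{C}(u)+h\C{E}(u)+\C{O}(h^2),\\
\C{C}_h'(u)w&=&\C{C}'(u)w+h\C{E}'(u)w+\C{O}(h^2\|w\|_1)
\end{eqnarray*}
for every $w$ that is constant on cells. For every bounded $w$, $\C{E}'(u)w=\C{O}(\|w\|_1)$.
\end{lemma}
\begin{proof}
Let $f^\epsilon=f-\frac\epsilon2(\nabla_xf)f$. For a constant control, the Euler step and the time-$h$ flow of $f^h$ have the same Taylor expansion through order $h^2$. They differ by $\C{O}(h^3)$, and so do their first derivatives in $x$ and $u$. Now start both from the same $x_0$ and apply a mesh control. By the discrete Gronwall inequality, the states and the transition matrices differ by $\C{O}(h^2)$. The derivative of the final state with respect to $u_k$ is a transition matrix times the $u$-derivative of one step, which is $\C{O}(h)$. These derivatives therefore differ by $\C{O}(h^3)$.

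By the substitution in Lemma~\ref{goh}, the $EJ$ blocks of both fundamental matrices are uniformly close to $\Phi_{EJ}(T)$ when $r$, $h$, and $|x_0-x^*(0)|$ are small. So each terminal condition can be solved uniquely for $(x_0)_J$ by the contraction principle, as in \cite[Prop.~2.1]{Hager}. The two solutions differ by $\C{O}(h^2)$, and implicit differentiation shows that their derivatives with respect to $u_k$ differ by $\C{O}(h^3)$. Hence, if $\C{C}^\epsilon$ is the cost for the boundary-value problem with dynamics $f^\epsilon$, then $\C{C}_h-\C{C}^h$ is $\C{O}(h^2)$ and its derivative in the direction $w$ is $\C{O}(h^2\|w\|_1)$.

The state and costate for $f^\epsilon$ are smooth in $\epsilon$, with bounds that are uniform over $\C{N}_r$. The same then holds for $\C{C}^\epsilon(u)$ and, in $L^\infty$, for its gradient $p\,\partial_uf^\epsilon$. At $\epsilon=0$, we have $\partial_\epsilon\C{C}^\epsilon(u)=\int p_u\partial_\epsilon f^\epsilon=\C{E}(u)$. A Taylor expansion in $\epsilon$ completes the proof.
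\end{proof}

Let $\phi_h$ be the function, constant on cells, for which $\C{C}_h'(u)w=\int\phi_hw$. By Lemma~\ref{modified}, (\ref{phidot}), and (\ref{xp}),
\begin{equation}\label{switching}
\|\phi_h-\phi_u\|_\infty=\C{O}(h),\qquad
\|\phi_u-\phi\|_\infty+\|\dot\phi_u-\dot\phi\|_\infty=\C{O}(\|y\|_\infty).
\end{equation}
Let $\bar u$ be the mesh control formed from the cell averages of $u^*$. Averaging does not increase the total variation, so $V(\bar u)\le V(u^*)$. Put
\[
C_h^*=\C{C}(u^*)+h\C{E}(u^*),\qquad e_h=\mu^{4/3}+h\mu^{1/3}+h^2 .
\]

\begin{lemma}\label{expand}
For $r$ and $h$ small and each mesh control $u\in\C{N}_r$,
\begin{eqnarray}
\C{C}_h(u)-C_h^*&=&\beta+\Omega(Y)-\frac h2\int_S\sigma v^2+\C{O}(e_h),\label{value}\\
\int\phi_h(u-\bar u)&=&\beta+2\Omega(Y)-h\int_S\sigma v^2+\C{O}(e_h).\label{slope}
\end{eqnarray}
Moreover, $\C{C}_h(\bar u)=C_h^*+\C{O}(h^2)$.
\end{lemma}
\begin{proof}
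Write $p(\nabla_xf)f=\sigma_0+\sigma_1u+\sigma_2u^2$, where the $\sigma_l$ are smooth functions of $(x,p)$ and $\sigma_2(x^*,p^*)=\sigma$. By (\ref{xp}),
\[
\partial_\tau\C{E}(u_\tau)=-\frac12\int\bigl(\sigma_1(x^*,p^*)+2\sigma u^*\bigr)v
-\tau\int\sigma v^2+\C{O}(\|y\|_\infty).
\]
The coefficient of $v$ in the first integral has bounded variation, so that integral is $\C{O}(\|y\|_\infty)$. Together with (\ref{dC}) and (\ref{norms}), this gives
\[
\partial_\tau(\C{C}+h\C{E})(u_\tau)
=\beta+\tau\Bigl(2\Omega(Y)-h\int_S\sigma v^2\Bigr)+\C{O}(e_h).
\]
Integration in $\tau$ and Lemma~\ref{modified} yield (\ref{value}).

The function $\bar u-u^*$ has mean zero on each cell, and its $L^1$ norm is $\C{O}(h)$. Since $\phi_u$ is uniformly Lipschitz, $(\C{C}+h\C{E})'(u)(\bar u-u^*)=\C{O}(h^2)$ for all $u\in\C{N}_r$. This proves the last assertion. It also gives (\ref{slope}) when we take $\tau=1$ above.
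\end{proof}

\section{Stationary Points}
\label{stationary}
A {\it minimizer} will mean a minimizer of $\C{C}_h+\rho V$ over the mesh controls in $\C{N}_r$. For small $h$ this set is compact and contains $\bar u$, so minimizers exist. A mesh control $u\in\C{N}_r$ is {\it stationary} if
\begin{equation}\label{KKT}
\int\phi_h(w-u)+\rho V(w)-\rho V(u)\ge0\quad\mbox{for every mesh control }w.
\end{equation}
This is the first-order optimality condition for (\ref{DP}) after the state is eliminated. The next lemma describes a stationary control away from the singular arcs.

\begin{lemma}\label{bang}
Fix a small $\delta>0$. If $r$, $h$, and $\rho$ are small enough and $\rho/h^2$ is large enough, then each stationary $u\in\C{N}_r$ has the following properties.
\begin{itemize}
\item[{\rm(a)}] $|\phi_u|\le Mh$ at every jump of $u$.
\item[{\rm(b)}] $u=u^*$ at the points of the bang arcs where $d\ge\delta/2$.
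\item[{\rm(c)}] If $s_i$ is a bang-bang switch, then $\phi_u$ has exactly one zero $\tau_i$ in $W_i=[s_i-\delta,s_i+\delta]$, and $\tau_i-s_i=\C{O}(\|y\|_\infty)$. On $W_i$, the control $u$ is monotone and its jumps lie within $Mh$ of $\tau_i$.
\item[{\rm(d)}] $\int\phi_h(u-\bar u)+\Lambda(\hat Y)+\rho V(u)\le\rho V(u^*)+Me_h$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Suppose that $u_{k-1}<u_k$. Neither a small increase in $u_{k-1}$ nor a small decrease in $u_k$ increases $V$. By (\ref{KKT}), $\phi_h\ge0$ on the cell to the left of the jump and $\phi_h\le0$ on the cell to the right. Now use (\ref{switching}). Downward jumps are symmetric.

(b) On the part of a bang arc where $d\ge\delta/4$, both $\phi_u$ and $\phi_h$ have the sign of $\phi$ and are bounded away from zero. By (a), $u$ is constant there. If the constant is not $u^*$, move it toward $u^*$ by $\epsilon$ on the cells contained in this part. The left side of (\ref{KKT}) is then at most $\epsilon(2\rho-c)<0$, a contradiction.

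(c) By (\ref{switching}), $|\dot\phi_u|\ge c$ on $W_i$. This gives the assertions about $\tau_i$, and (a) gives the location of the jumps. The control takes opposite bounds at the ends of $W_i$. If it is not monotone, it has an interval of constancy that begins with an upward jump and ends with a downward jump. Lowering $u$ on that interval in (\ref{KKT}) shows that the integral of $\phi_h$ over it is at most $-2\rho$. But the interval has length $\C{O}(h)$, and $\phi_h=\C{O}(h)$ on it. This is impossible when $\rho/h^2$ is large.

(d) Let $w=u$ on the cells that meet the intervals $W_i$ of part (c), and $w=\bar u$ elsewhere. By (b) and (c), $V(w)=V(\bar u)$, so
\begin{equation}\label{test}
\int\phi_h(u-w)+\rho V(u)\le\rho V(u^*).
\end{equation}
Let $d_i=|\tau_i-s_i|$. Except within $\C{O}(h)$ of $s_i$ and $\tau_i$, the function $w-\bar u$ equals $-2\,\mbox{sign}\,\phi_u$ between these points and vanishes on the rest of $W_i$. Within $\C{O}(h)$ of the segment joining them,
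\[
\phi_h(t)=\dot\phi(s_i)(t-\tau_i)+\C{O}(\|y\|_\infty d_i+h).
\]
Consequently
\[
\int_{W_i}\phi_h(w-\bar u)=-|\dot\phi(s_i)|d_i^2+\C{O}(\|y\|_\infty d_i^2+hd_i+h^2).
\]
By (b) and (c), $|[\hat y]_i|=2d_i+\C{O}(h)$, so that $d_i=\C{O}(\mu^{1/2}+h)$. Summing over $i$ gives $\int\phi_h(w-\bar u)=-\Lambda(\hat Y)+\C{O}(e_h)$. Add this to (\ref{test}).
\end{proof}

For a minimizer, compare $u$ with $\bar u$, use (\ref{value}), and put $j=1$. For a stationary point with $\rho/h^2$ large, combine (\ref{slope}) with Lemma~\ref{bang}(d) and put $j=2$. In both cases,
\begin{equation}\label{master}
\Delta_j+\rho V(u)\le\rho V(u^*)+\frac{jh}{2}\int_S\sigma v^2+Me_h .
\end{equation}
We now fix $r$, once and for all, so small that (\ref{growth}) and the preceding lemmas hold and the term $M\mu^{4/3}$ in (\ref{master}) is at most $c_0\mu/2$. Then (\ref{growth}) and (\ref{master}) imply
\begin{equation}\label{first}
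\mu=\C{O}(h+\rho).
\end{equation}
By (\ref{norms}), $u$ lies in any prescribed smaller neighborhood once $h$ and $\rho$ are small. Thus Proposition~\ref{key} applies for each $\theta$, and Lemma~\ref{bang} applies for each small $\delta$. Also, the constraint $\|y\|_\infty\le r$ is inactive at a minimizer, so minimizers are stationary.

Suppose that $(x^*,u^*)$ is the only solution of (\ref{CP}) and that global solutions of (\ref{DP}) exist with uniformly bounded states. Their weak limits as $h,\rho\to0$ are feasible in (\ref{CP}), and comparison with $\bar u$ shows that the limits are optimal. In this case the global solutions are eventually minimizers in our sense.

\section{The Threshold for the Penalty Parameter}
\label{threshold}
The gain from the truncation error in (\ref{master}) can now be compared with the lower bound (\ref{keybound}).

\begin{theorem}\label{above}
Suppose that Smoothness and Invertibility, Arc Structure, and Coercivity hold. For each $K>\kappa^*$ there are $M,\rho_0>0$ such that, whenever $Kh^{3/2}\le\rho\le\rho_0$, every minimizer $u\in\C{N}_r$ satisfies
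\begin{eqnarray}
&&\|y\|_\infty+\max_k|x_k-x^*(kh)|+\|u-u^*\|_2^2\le M\rho^{1/3},\label{rate}\\
&&V(u)\le V(u^*)+Mh\rho^{-2/3}.\label{TV}
\end{eqnarray}
If $K>2\kappa^*$, the same holds for every stationary $u\in\C{N}_r$.
\end{theorem}
\begin{proof}
Take $j=1$ for minimizers and $j=2$ for stationary points. For small $\rho_0$, the mesh size is small and $\rho/h^2$ is large, so (\ref{master}) and (\ref{first}) hold. Let $\theta_0=(j\kappa^*/K)^{2/3}<1$. Since $h\le(\rho/K)^{2/3}$ and $\sigma\le(\kappa^*)^{2/3}\omega$,
\[
jh\sigma\le\theta_0(j\rho^2)^{1/3}\omega\quad\mbox{on }S.
\]
Apply Proposition~\ref{key} with $\theta\in(\theta_0,1)$. By (\ref{master}),
\[
c\mu+\frac{\theta-\theta_0}{2}(j\rho^2)^{1/3}\int_S\omega v^2\le M\rho+Me_h .
\]
By (\ref{first}) and Young's inequality, the last term is at most $c\mu/2+\C{O}(h^{3/2})$. Hence $\mu=\C{O}(\rho)$ and $\int_Sv^2=\C{O}(\rho^{1/3})$. Now (\ref{rate}) follows from (\ref{norms}), (\ref{xp}), and Lemma~\ref{modified}. Return to (\ref{master}) and absorb the term $M\mu^{4/3}$ by (\ref{growth}). What remains is $\rho(V(u)-V(u^*))\le Mh\rho^{1/3}$, which is (\ref{TV}).
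\end{proof}

The next theorem shows that $\kappa^*$ is the exact threshold for minimizers in every problem that satisfies the assumptions. It also locates the oscillation and measures its frequency.

\begin{theorem}\label{below}
Under the assumptions of Theorem~$\ref{above}$, let $h\to0$ and $\rho/h^{3/2}\to\lambda\in[0,\infty)$. Let $u_h\in\C{N}_r$ be minimizers, and put $S_\lambda=\{t\in S:\kappa(t)>\lambda\}$. Then
\begin{equation}\label{limit}
\frac{\C{C}_h(u_h)+\rho V(u_h)-C_h^*}{h}\to
\Theta(\lambda):=-\frac12\int_S(\sigma-\lambda^{2/3}\omega)_+D .
\end{equation}
The controls $u_h$ converge to $u^*$ weakly in $L^2(0,T)$, and strongly on the bang arcs and on the set where $\kappa<\lambda$, while
\begin{equation}\label{oscillate}
\int_{S_\lambda}(1-u_h^2)\to0 .
\end{equation}
In particular, if $\lambda<\kappa^*$, no subsequence converges in $L^1$ and $V(u_h)\to\infty$. If $\lambda>0$ and the set where $\kappa=\lambda$ has measure zero, then
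\begin{equation}\label{count}
\sqrt h\,V(u_h)\to\int_{S_\lambda}\Bigl(\frac{RD^2}{3\lambda}\Bigr)^{1/3}.
\end{equation}
\end{theorem}
\begin{proof}
By (\ref{first}), $\mu=\C{O}(h)$. Hence $e_h=o(h)$, $\|y\|_\infty\to0$, and $v=u_h-u^*$ tends weakly to zero. Let $\rho'\ge0$ be any sequence with $\rho'/h^{3/2}\to\lambda'<\infty$, and put $\chi=\sigma-(\lambda')^{2/3}\omega$. Use (\ref{value}) and Proposition~\ref{key} with $\rho'$ in place of $\rho$. Since $\theta<1$ is arbitrary,
\[
h^{-1}\bigl(\C{C}_h(u_h)+\rho'V(u_h)-C_h^*\bigr)\ge-\frac12\int_S\chi v^2-o(1).
\]
On the set where $\chi>0$, substitute $v^2=D-(1-u_h^2)-2u^*v$. By weak convergence,
\begin{equation}\label{liminf}
\frac{\C{C}_h(u_h)+\rho'V(u_h)-C_h^*}{h}\ge\Theta(\lambda')
+\frac12\int_S\bigl(\chi_-v^2+\chi_+(1-u_h^2)\bigr)-o(1).
\end{equation}

For the upper bound, fix $\nu>\lambda$ and a finite union $B$ of disjoint closed intervals in $S_\lambda$. Let $a=(3\nu D/R)^{1/3}$. We build a control $u$ from cycles. A cycle starts with $y=0$ and uses $u=1$ until $y=a\sqrt h$, then $u=-1$ until $y=-a\sqrt h$, and then $u=1$ until $y=0$. The value of $a$ is taken at the start of the cycle. In each interval of $B$, run as many complete cycles as fit, and put $u=u^*$ everywhere else.

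Up to relative errors $\C{O}(\sqrt h)$, a cycle has length $4a\sqrt h/D$, and the means of $y^2$ and $v^2$ over it are $a^2h/3$ and $D$. The mean of $y$ is $\C{O}(h)$, and the cycle adds 4 to the total variation. Thus $Y/\sqrt h$ tends weakly to zero, and the compact part of $\Omega$ in (\ref{split}) is $o(h)$. It follows that
\[
\beta=0,\quad\frac{\Omega(Y)}{h}\to\int_B\frac{Ra^2}{6},\quad
\sqrt h\,V(u)\to\int_B\frac Da,\quad\int_S\sigma v^2\to\int_B\sigma D .
\]
Replace $u$ by its cell averages. This does not increase $V$, changes $y$ by $\C{O}(h)$ uniformly, changes $u$ by $\C{O}(\sqrt h)$ in $L^1$, and leaves $\beta=\C{O}(h^2)$. By (\ref{value}) and minimality, the upper limit of the left side of (\ref{limit}) is at most
\[
\int_B\Bigl(\frac{Ra^2}{6}+\frac{\nu D}{a}-\frac{\sigma D}{2}\Bigr)
=-\frac12\int_B(\sigma-\nu^{2/3}\omega)D .
\]
Let $\nu$ decrease to $\lambda$ and let $B$ exhaust $S_\lambda$. The bound tends to $\Theta(\lambda)$.

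Now take $\rho'=\rho$ in (\ref{liminf}). This proves (\ref{limit}) and shows that the integral in (\ref{liminf}) tends to zero. Since the controls are bounded, we obtain (\ref{oscillate}) and strong convergence where $\kappa<\lambda$. Strong convergence on the bang arcs comes from (\ref{norms}). If $\lambda<\kappa^*$, then $S_\lambda$ has positive measure and $|u^*|<1$ on it. So (\ref{oscillate}) excludes an $L^1$-convergent subsequence, and Helly's theorem gives $V(u_h)\to\infty$.

Finally, let $\lambda>0$ and take $\rho'=\rho+(\lambda'-\lambda)h^{3/2}$ with $\lambda'>0$. By (\ref{limit}) and (\ref{liminf}),
\[
\liminf\,(\lambda'-\lambda)\sqrt h\,V(u_h)\ge\Theta(\lambda')-\Theta(\lambda).
\]
If the set where $\kappa=\lambda$ has measure zero, then $\Theta'(\lambda)$ exists and equals the right side of (\ref{count}). Divide by $\lambda'-\lambda$ and let $\lambda'$ tend to $\lambda$ from each side.
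\end{proof}

The factor 2 for stationary points in Theorem~\ref{above} cannot be reduced. Consider
\[
\min\ x_2(1)-\tfrac14x_1(1)^2\quad\mbox{subject to}\quad
\dot x_1=u,\quad\dot x_2=\tfrac12x_1^2+x_1u,\quad x(0)=0,\quad|u|\le1 .
\]
The cost equals $\frac12\int x_1^2+\frac14x_1(1)^2$. The solution $u^*=0$ satisfies our assumptions with $R=\sigma=D=1$, so $\kappa^*=1/3$. With $y_k=y(kh)$, summation by parts gives
\[
\C{C}_h(u)=\frac h2\sum_{k=0}^{N-1}(y_k^2-hu_k^2)+\frac{y_N^2}{4},\qquad
\phi_h=h\sum_{l=k+1}^{N-1}y_l+\frac{y_N}{2}-hu_k\ \mbox{ on cell }k.
\]
Let $q$ be a multiple of 4, let $N=q^2+1$, and put $\ell=qh=\sqrt h(1+\C{O}(h))$. Let $u$ have period $4\ell$, with $u=1$ on $(-\ell,\ell)$ and $u=-1$ on $(\ell,3\ell)$. Since $1-h$ is a whole number of periods, $y_N=h$ and
\[
\phi_h(t)=-\int_0^ty+\frac h2-hu(t)+\C{O}(h^{3/2})
=-\frac{h+\tau(t)^2}{2}\,u(t)+\C{O}(h^{3/2}),
\]
where $\tau(t)$ is the distance from $t$ to the nearest multiple of $2\ell$. Let $A_l$ be the intervals of constancy of $u$ in $[0,1]$, and let $n_l\in\{1,2\}$ be the number of jumps at the ends of $A_l$. Then $\int_{A_l}|\phi_h|=(\frac23+o(1))n_lh^{3/2}$. Suppose that $\rho\le Kh^{3/2}$ with $K<2/3$. For any mesh control $w$, put $\epsilon_l=\min_{A_l}|w-u|$. For large $q$,
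\[
\int\phi_h(w-u)=\int|\phi_h||w-u|\ge\rho\sum_ln_l\epsilon_l\ge\rho\bigl(V(u)-V(w)\bigr).
\]
The last step follows by sampling $w$ in each $A_l$ where the minimum is attained. Thus for each $K<2\kappa^*$ there are stationary points with $\|y\|_\infty\to0$ and $|u-u^*|=1$ everywhere.

\section{Identification of the Arcs}
\label{arcs}
A {\it discrete bang arc} of a mesh control is a maximal interval on which it is identically $1$ or identically $-1$. Convergence in $L^2$ does not exclude short spurious arcs of this kind. We exclude them using (\ref{TV}) and the curvature of the switching function near a junction.

\begin{theorem}\label{identify}
Under the assumptions of Theorem~$\ref{above}$, there are $K,M,\rho_0>0$ such that the following holds whenever $Kh^{3/2}\le\rho\le\rho_0$ and $u\in\C{N}_r$ is stationary. The discrete bang arcs of $u$ correspond one-to-one, in the same order and with the same signs, to the bang arcs of $u^*$. Corresponding endpoints differ by at most $M\rho^{1/3}$. At a bang-bang switch, the two discrete arcs are at most $Mh$ apart.
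\end{theorem}
\begin{proof}
Let $\epsilon=\frac1{40}\min_S(1-|u^*|)$. Apply Theorem~\ref{above} with the constant $2\kappa^*+1$. By (\ref{TV}), $V(u)\le V(u^*)+\epsilon$ if $K$ is large. Let $W$ be a fixed closed interval whose ends are not switch points. By (\ref{rate}) and the lower semicontinuity of the variation on the complement of $W$,
\begin{equation}\label{localTV}
V(u;W)\le V(u^*;W)+2\epsilon
\end{equation}
when $\rho_0$ is small. We use this for finitely many intervals.

Choose a small $\delta$ so that the variation of $u^*$ is at most $\epsilon$ on each subinterval of a singular arc of length at most $\delta$. Cover the part of $S$ where $d\ge\delta/2$ by finitely many such closed intervals that avoid the switch points. On each of them, $v$ has variation at most $4\epsilon$ by (\ref{localTV}). Since $\|v\|_2$ is small, $|v|\le5\epsilon$ there, and so $|u|<1$. Lemma~\ref{bang} describes $u$ on the bang arcs where $d\ge\delta/2$ and near the bang-bang switches. With (\ref{rate}), it gives the assertions in those regions. Only the junctions remain.

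Let $s$ be a junction and $W=[s-\delta,s+\delta]$. Suppose that $u^*=-1$ to the left of $s$, and let $a=u^*(s+)$. The other cases follow by reversing the sign or the direction of time in the argument. At the left end of $W$ we have $u=-1$, and at the right end $|u-a|\le6\epsilon$. By (\ref{localTV}), $V(u;W)\le1+a+3\epsilon$. Hence the downward jumps of $u$ in $W$ total at most $5\epsilon$. In particular, $u\le a+11\epsilon<1$ on $W$.

Let $t_1$ be the first time in $W$ where $u$ leaves $-1$, and let $t_2\ge t_1$ be the first time where it exceeds $(a-1)/2$. After $t_2$, we have $u\ge(a-1)/2-5\epsilon\ge-1+15\epsilon$ in $W$. Between $s$ and $t_2$, in either order, $v$ has one sign and $|v|\ge15\epsilon$. Therefore
\begin{equation}\label{t2}
|t_2-s|=\C{O}(\|y\|_\infty)=\C{O}(\rho^{1/3}).
\end{equation}

Suppose that $L=t_2-t_1>0$. By (\ref{phidot}) and (\ref{xp}),
\[
\ddot\phi_u=R(s)(a-u)+\C{O}(\delta+\|y\|_\infty)\quad\mbox{on }W.
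\]
Since $a-u\ge20\epsilon$ on $(t_1,t_2)$, we have $c\le\ddot\phi_u\le M$ there for small $\delta$ and $\rho_0$. Both $t_1$ and $t_2$ are upward jumps, so $|\phi_u|\le Mh$ at these points. Raising $u$ by a small constant on $(t_1,t_2)$ leaves $V(u)$ unchanged. By (\ref{KKT}), (\ref{switching}), and convexity,
\[
0\le\int_{t_1}^{t_2}\phi_h\le MhL-\frac{cL^3}{12}.
\]
Hence $L=\C{O}(h^{1/2})$. The upper bound on $\ddot\phi_u$ then gives $\phi_h=\C{O}(h)$ on $(t_1,t_2)$. The constants in these two bounds do not depend on $K$.

If $u$ returned to $-1$ in $(t_1,t_2)$, a component $A$ of the set where $u>-1$ would end before $t_2$. Lowering $u$ by a small constant on $A$ reduces $V$ by twice that constant. Then (\ref{KKT}) would give
\[
2\rho\le-\int_A\phi_h\le Mh^{3/2},
\]
which is false for large $K$. Thus $u=-1$ in $W$ exactly up to the time $t_1$. By (\ref{t2}) and the bound on $L$, we have $t_1-s=\C{O}(\rho^{1/3})$.
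\end{proof}

\section{Algorithms}
\label{algorithms}
Theorem~\ref{identify} gives a starting procedure that requires no knowledge of the constants. Choose $\rho\to0$ with $\rho/h^{3/2}\to\infty$, for example $\rho=h^{3/2}\log(1/h)$, and compute a stationary point of (\ref{DP}). Take its discrete bang arcs as the bang arcs. Treat each remaining interval longer than $\sqrt h$ as a singular arc, and shrink each shorter one to its midpoint. If the stationary point lies in the fixed neighborhood of the extremal and $h$ is small, this gives the correct arcs and a guess within $\C{O}(\rho^{1/3})$ of $s=(s_1,\dots,s_{m-1})$.

The Switch Point Algorithm then minimizes the cost $\C{J}$ as a function of the switch points, using the constant control on each bang arc and a feedback law on each singular arc. The gradient of $\C{J}$ is given by the jumps in the Hamiltonian \cite{Hager}. For second-order conditions in problems of this form, see also \cite{Vossen}.

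\begin{corollary}\label{newton}
Suppose, in addition to the assumptions of Theorem~$\ref{above}$, that $u^*(t)=\varphi_i(x^*(t),t)$ on each singular arc, with $\varphi_i$ smooth near the closed arc. Suppose also that the $EJ$ block of the closed-loop fundamental matrix at $T$ is invertible. Then $\C{J}$ is smooth near $s$, $\nabla\C{J}(s)=0$, and $\nabla^2\C{J}(s)$ is positive definite. For $K$ as in Theorem~$\ref{identify}$ and small $\rho\ge Kh^{3/2}$, the Newton iterates $s^{(l)}$ started from the guess given by any stationary $u\in\C{N}_r$ satisfy
\[
|s^{(l)}-s|\le(M\rho^{1/3})^{2^l},\qquad l\ge0 .
\]
\end{corollary}
\begin{proof}
The closed-loop final state is a composition of smooth flows. By the implicit function theorem, the initial state and $\C{J}$ are smooth functions of the switch points. Let $u$ be the control generated by $s+\Delta s$. For small $\Delta s$ it satisfies the control bounds, and its state differs from $x^*$ by $\C{O}(|\Delta s|)$. Between $s_i$ and $s_i+\Delta s_i$, the function $v$ has one sign and $|v|\ge c$. Elsewhere $v=\C{O}(|\Delta s|)$. Thus $\|y\|_\infty=\C{O}(|\Delta s|)$, and the state is $x_u$ by uniqueness. By (\ref{dC}), (\ref{norms}), and (\ref{growth}),
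\[
\C{J}(s+\Delta s)-\C{J}(s)=\Delta_1+\C{O}(\mu^{4/3})\ge c\|y\|_2^2 .
\]
Choose $i$ with $|\Delta s_i|$ largest. For $|\Delta s|<\delta\le t\le2\delta$,
\[
|y(s_i+t)-y(s_i-t)|\ge(c-M\delta)|\Delta s_i| .
\]
Fixing a small $\delta$ and integrating the square in $t$ gives $\|y\|_2\ge c|\Delta s|$. Hence $\C{J}$ grows quadratically at $s$, which proves the assertions about its derivatives. The bound on the iterates follows from Theorem~\ref{identify} and the local quadratic convergence of Newton's method.
\end{proof}

For general bounds $u_-\le u\le u_+$, a change of scale shows that (\ref{kappa}) holds with $D=(u^*-u_-)(u_+-u^*)$. As an illustration, consider Clark's fishery model, a test problem in \cite{Atkins}. It minimizes $\int(\gamma-Pqx)u$ subject to $\dot x=x(1-x)-qux$, with positive price $P$, catchability $q$, and effort cost $\gamma$. On a singular arc,
\[
u^*=\frac{Pq-\gamma}{2Pq^2},\qquad\sigma=\gamma q,\qquad R=\frac{(Pq+\gamma)^2}{2P}.
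\]
So $\kappa$ is a positive constant. Whenever the solution satisfies our assumptions, a penalty of order at least $h^{3/2}$ is needed, and below the threshold the minimizers oscillate along the entire singular arc.

\section{Conclusions}
For a coercive single-input extremal with nondegenerate bang and first-order singular arcs and an invertible linearization, the threshold for the total variation penalty in Euler's method is $\kappa^*h^{3/2}$. Any fixed multiple above twice this value also removes the oscillating stationary points near the extremal. A large enough multiple makes each nearby stationary point display the correct arcs, which justifies the starting procedure proposed for the Switch Point Algorithm. We do not claim that the rate $\rho^{1/3}$ is optimal, and we have not found the best constant $K$ in Theorem~\ref{identify}. Problems with several controls, singular arcs of higher order, or chattering are not covered.

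\end{document}
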